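\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Ties Are the Only Obstacle to Incentive Alignment\\ in Sequential Experimentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that delegates A/B testing would like to pay each experimenter, in expectation, the true effect of whatever they launch. After a fixed-horizon significance test no such reward exists, and the known remedies withhold traffic from the launch decision, assume a prior, or tolerate bias. We determine when these concessions are needed. A sequential Gaussian test with launch and futility boundaries admits an exactly unbiased reward if and only if it cannot end in a tie at its deadline. The reward is a standard estimate minus a fine for nearly reaching the opposite decision. When traffic carries a price, the Bayes-optimal test never ties, so one prior-free mechanism decentralizes the first-best for all priors with finite mean. Under a hard deadline, however distant, no optimal test of an effect of uncertain sign admits an unbiased reward. Finally, for adaptive experiments with many variants and a Gaussian-smoothed prior, we obtain an exactly unbiased estimate of the winner's effect, with all moments finite, from the optimal experiment's own data.
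\end{abstract}

\section{Introduction}

Online platforms leave the design of A/B tests to the teams that build features, and credit those teams with the measured effects of their launches. Soumalias, Mudd and Zaidi \cite{smz} showed that this arrangement can destroy the entire value of testing, because it pays teams for the winner's curse. They proposed two repairs. Sample splitting aligns incentives exactly but hides some traffic from the launch decision. Shrinkage uses all traffic, but at the usual significance level its guarantee is about $18\%$ of the optimal value. They concluded that platforms must trade traffic against alignment.

There is good reason to think this tradeoff is unavoidable. Exact alignment calls for an unbiased estimate of the effect times the launch indicator, and for a threshold test of fixed size no such estimate exists \cite{stefanski,assure}. Sequential testing seems only to make matters worse, since it adds optional stopping to selection.

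We show that the obstruction is much narrower than selection. Say that a test can \emph{tie} if, conditional on the data finishing exactly on the final threshold, it may still be undecided at its deadline. For arbitrary launch and futility boundaries, monitored continuously or at discrete looks, we prove that an exactly aligned reward exists if and only if the test cannot tie. Fixed-horizon tests tie. An experimenter who can always buy more traffic never does: at indifference, $h$ further units are worth order $\sqrt h$ and cost order $h$. This observation leads to a lossless counterpart of each mechanism in \cite{smz}.

\begin{itemize}
\item \textbf{Near-Miss Fines:} In place of a flat shrinkage penalty, we charge for how likely the data are to have grazed the boundary that they did not cross. This removes the whole winner's curse from every test without ties. With priced traffic, it implements the fully sequential centralized optimum while using no information about the prior.
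\item \textbf{Rolling Splits:} In place of a holdout, each observation first evaluates the provisional decisions made before it and then informs later ones. We prove that optimal multi-variant experiments with Gaussian-smoothed priors always stop with a margin. The margin leaves enough data to evaluate the last change of decision exactly.
\end{itemize}

Efficient use of traffic and exact alignment are therefore compatible. The conflict between them comes from deadlines.

\section{Related Work}

The centralized benchmark comes from work on testing portfolios \cite{azevedo,schmit}, and the strategic viewpoint from principal-agent hypothesis testing \cite{bates,chugg}. Our notion of alignment is the one achieved by sample splitting in \cite{smz}. Kessler \cite{kessler} aligns incentives through posterior means when the platform knows a Gaussian prior. Liu et al.\ \cite{liu} study limited-liability contracts that may depend on a feature's true long-run value. Our platform observes neither the prior nor the true value.

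The mean of a selected normal population has no unbiased estimator after one stage of sampling \cite{putter}. Cohen and Sackrowitz \cite{cohen} restore unbiasedness by sampling again after selection. For the value of a threshold rule, Chen et al.\ \cite{assure} formalize Stefanski's impossibility argument \cite{stefanski} and smooth Stein's identity \cite{stein} to obtain exponentially small bias. The effect itself, without the launch indicator, has classical unbiased estimators after stopping \cite{blackwell,ferebee}, and we use one of them. Shin, Ramdas and Rinaldo \cite{shin} ask whether known sampling, stopping and choosing rules permit debiasing after the fact. Current practice for sequential A/B tests uses conditional estimators or shrinkage \cite{perini}. We know of no earlier characterization of the tests whose launched effect can be estimated without bias.

Our second mechanism borrows the telescoping idea of the cram method \cite{cram}, which evaluates each policy update on later data and shows that the final update is asymptotically negligible. Here no update is left over. Representing a random variable as the time integral of an adapted process is studied in \cite{biagini}, tracking a H\"older process appears in \cite{mishura}, and weights that finish before an exit time are Thalmaier's device \cite{thalmaier}. The two-boundary form of Bayes tests goes back to \cite{sobel,chernoff}; we prove the version we need.

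\section{Formal Model}

An intervention has an unknown effect $\mu\in\R$ and a known unit-level variance, normalized to one. Its cumulative outcome after $t$ units is $X_t=\mu t+W_t$, where $W$ is a standard Brownian motion. Thus $X_t/t\sim\mathcal N(\mu,1/t)$, as in \cite{smz}. We write $\P_\mu$ for the law of $X$, $\phi_t$ for the $\mathcal N(0,t)$ density, and $\Phi=1-\overline\Phi$ for the standard normal distribution function.

A \emph{design} consists of a stopping time $\tau\ge b$ and a launch decision $L\in\{0,1\}$ taken at time $\tau$. Here $b>0$ is the minimum test size, and an untested intervention cannot be launched. A \emph{reward} $R$ is a function of the data up to $\tau$. Designs and rewards may use independent randomization. A design is \emph{alignable} if it stops almost surely under every $\mu$ and some reward satisfies
\begin{equation}\label{eq:aligned}
\E_\mu|R|<\infty\quad\text{and}\quad\E_\mu[R]=\E_\mu[\mu L]\qquad\text{for all }\mu\in\R .
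\end{equation}

\paragraph{Boundary Tests.}
Fix a deadline $B\in[b,\infty]$ and boundaries $\ell<u$ on $[0,B)$. The launch boundary $u$ is lower semicontinuous with values in $(-\infty,\infty]$, and the futility boundary $\ell$ is upper semicontinuous with values in $[-\infty,\infty)$. Both are infinite on $[0,b)$, and they may also be infinite between discrete looks. The test stops when $X_t\ge u(t)$, in which case it launches, or when $X_t\le\ell(t)$, in which case it does not. We say that a path \emph{survives} while $\ell(t)<X_t<u(t)$.

If $B=\infty$, we require the test to stop almost surely under every $\mu$. If $B<\infty$, a path that survives on $[0,B)$ stops at $B$ and launches when $X_B>c$. The threshold $c\in\R$ satisfies
\begin{equation}\label{eq:consistent}
\limsup_{t\uparrow B}\ell(t)\le c\le\liminf_{t\uparrow B}u(t).
\end{equation}

\paragraph{Ties.}
For $B<\infty$, let $\P^x$ be the law of $X$ given $X_B=x$. This is a Brownian bridge and does not depend on $\mu$. The \emph{tie probability} is
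\[
\theta=\P^c\big(X\text{ survives on }[0,B)\big).
\]
We set $\theta=0$ when $B=\infty$. A fixed-horizon test has $\theta=1$.

\paragraph{The First-Best.}
The experimenter privately knows a prior $G$ for $\mu$, and each unit of traffic costs $\kappa>0$. A design is \emph{optimal} if it maximizes $\E_G[\mu L-\kappa\tau]$ over all designs, whether or not they are alignable.

\section{Theoretical Results}

\subsection{Alignment Fails Exactly When a Test Can Tie}

\begin{theorem}[Characterization]\label{thm:char}
A boundary test is alignable if and only if $\theta=0$. In particular:
\begin{enumerate}
\item[(a)] every boundary test without a deadline is alignable;
\item[(b)] no test with a deadline and finitely many looks is alignable;
\item[(c)] a test with a deadline is alignable if $u(t)\le c+C\sqrt{B-t}$ for some constant $C$ and all $t$ near $B$.
\end{enumerate}
\end{theorem}

See \Cref{app:char} for the proof. Part (a) includes Wald's test, in continuous time or with equally spaced looks. Part (c) includes the practice of launching as soon as the $z$-score is significant, for which $u(t)=z\sqrt t$ and $c=z\sqrt B$. Continuous peeking thus makes the winner's curse exactly removable.

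\subsection{The Near-Miss Mechanism}

Let $Z=(\tau,X_\tau)$ be the outcome of a boundary test. It determines $L$. The likelihood ratio of the stopped data with respect to $\P_0$ is $\exp(\mu X_\tau-\mu^2\tau/2)$, so conditional expectations given $Z$ do not depend on $\mu$. In particular, the platform can compute the classical unbiased estimate $\hat\mu=\E[X_b/b\mid Z]$.

\paragraph{Near-Miss Mechanism.}
For $s<B$, let $M_s$ be the path's closest approach to the opposite decision by time $s$:
\[
M_s=\begin{cases}
\min_{t\le s\wedge\tau}\,(u(t)-X_t),&L=0,\\
\min_{t\le s\wedge\tau}\,(X_t-\ell(t)),&L=1.
\end{cases}
\]
The experimenter registers the boundaries in advance and receives
\begin{equation}\label{eq:fine}
R^{\mathrm{near}}=\hat\mu L-F,\qquad
F=\lim_{s\uparrow B}\,\lim_{\eps\downarrow0}\frac{\P(M_s\le\eps\mid Z)}{\eps}.
\end{equation}
With discrete looks, the fine $F$ is a finite sum. Each earlier look contributes the conditional density, given $Z$, of the running total at the opposite boundary.

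\begin{theorem}[Near-Miss Identity]\label{thm:identity}
For every boundary test and every $\mu$, the inner limit in \eqref{eq:fine} exists in $L^1(\P_\mu)$ and the outer limit is monotone. The fine is nonnegative, does not depend on $\mu$, and satisfies $\E_\mu F\le1/\sqrt{2\pi b}$. Moreover,
\begin{equation}\label{eq:identity}
\E_\mu[R^{\mathrm{near}}]=\E_\mu[\mu L]+\theta\,\phi_B(c-\mu B),
\end{equation}
where the last term is zero if $B=\infty$.
\end{theorem}

We prove this in \Cref{app:identity}. The quantity $\phi_B(c-\mu B)$ is the winner's curse of the fixed-horizon test in \cite{smz}. A fraction $\theta$ of it remains, and by \Cref{thm:char} no other reward eliminates that remainder. The next result locates the optimal tests on either side of this divide.

\begin{theorem}[Prices and Deadlines]\label{thm:optimal}
Let $G$ have finite mean and give positive probability to both $\mu>0$ and $\mu<0$.
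\begin{enumerate}
\item[(i)] Some boundary test with $B=\infty$ is optimal. For this test, $R^{\mathrm{near}}$ satisfies \eqref{eq:aligned}.
\item[(ii)] For every $B\in[b,\infty)$, optimal designs under the constraint $\tau\le B$ exist, and none of them is alignable.
\end{enumerate}
\end{theorem}

Now consider a portfolio of interventions with independent effects and data. For each, the experimenter may skip it, stop at $b$ with a predetermined decision and receive $LX_b/b$, or register any boundary test with $\theta=0$ and receive $R^{\mathrm{near}}$. Traffic is charged at the rate $\kappa$.

\begin{corollary}[First-Best Decentralization]\label{cor:first}
For all priors with finite means, a risk-neutral experimenter has a best response to this menu. Every best response attains the value of a central planner who knows the priors and may interleave the tests adaptively.
\end{corollary}

Both proofs are in \Cref{app:optimal}. The priors may have atoms, gaps or fat tails, and the menu does not depend on them.

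\subsection{The Rolling-Split Mechanism}

We now allow $N$ variants with correlated effects $\mu\in\R^N$ to compete within one experiment. A design chooses predictable traffic shares $\alpha^i_t\ge\rho$ that sum to one, where $\rho\in(0,1/N]$ is an exploration floor. It observes
\[
dX^i_t=\mu_i\alpha^i_t\,dt+\sqrt{\alpha^i_t}\,dW^i_t
\]
with independent Brownian motions $W^i$. At a time $\tau\ge b$ it launches a set $L$ from a given family $\mathcal L\subseteq\{0,1\}^N$. For example, the unit vectors describe picking one winner. An optimal design maximizes $\E_G[\mu\cdot L-\kappa\tau]$.

\paragraph{Rolling-Split Mechanism.}
With the design, the experimenter registers predictable weights $w_t\in\R^N$ such that $\int_0^\tau w_t\,dt=L$. The running integral is a provisional launch decision, and each change in it is evaluated on the next observation:
\begin{equation}\label{eq:roll}
R^{\mathrm{roll}}=\sum_i\int_0^\tau\frac{w^i_t}{\alpha^i_t}\,dX^i_t
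=\mu\cdot L+\sum_i\int_0^\tau\frac{w^i_t}{\sqrt{\alpha^i_t}}\,dW^i_t .
\end{equation}
The pair is \emph{admissible} if it stops almost surely under every $\mu$ and $\E_\mu\int_0^\tau|w_t|^2dt$ is bounded by a polynomial in $|\mu|$. This condition does not involve the prior, and it gives the last term of \eqref{eq:roll} mean zero. The difficulty is that the weights must sum to a decision that is not yet known when they are chosen.

\begin{theorem}[Unbiased Evaluation of the Winner]\label{thm:multi}
Let $G$ be the law of $\zeta+\eta Y$, where $\eta>0$, $Y\sim\mathcal N(0,I_N)$, and $\zeta$ is any independent random vector with finite mean. An optimal design exists, and every optimal design has admissible weights. For these weights and every $\mu\in\R^N$,
\[
\E_\mu[R^{\mathrm{roll}}]=\E_\mu[\mu\cdot L]
\qquad\text{and}\qquad
\E_\mu|R^{\mathrm{roll}}|^p<\infty\quad\text{for all }p\ge1 .
\]
\end{theorem}

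The proof, in \Cref{app:multi}, constructs the weights from the posterior means. If $G$ has moments of all orders, every admissible pair is also unbiased under $G$. An experimenter who is paid $R^{\mathrm{roll}}-\kappa\tau$ then chooses an optimal design.

\section{A Worked Example}

Consider the test that launches as soon as $X_t$ reaches a constant $c>0$, and otherwise gives up at $B$. It respects a hard traffic quota and cannot tie. The formulas are simplest with no minimum size, and in that case they can be verified directly. Under $\mu=0$, the launch time has density $(c/t)\phi_t(c)$, and surviving paths end with density $\phi_B(x)-\phi_B(2c-x)$. Hence, for every $\mu$,
\[
1=\int_0^B\frac ct\,\phi_t(c)\,e^{\mu c-\mu^2t/2}\,dt
+\int_{-\infty}^c\big[\phi_B(x)-\phi_B(2c-x)\big]e^{\mu x-\mu^2B/2}\,dx .
\]
Differentiate in $c$. The factor $e^{\mu c}$ produces $\mu\,\P_\mu(L=1)$. The upper limit of the second integral contributes nothing, because the surviving density vanishes at $c$. The remaining terms show that \eqref{eq:aligned} holds for
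\[
R=\begin{cases}
\dfrac c\tau-\dfrac1c,&L=1,\\[2ex]
-\dfrac{2(2c-X_B)/B}{\exp\{2c(c-X_B)/B\}-1},&L=0.
\end{cases}
\]

Take $c=2.24\sqrt B$, so that a null intervention launches with probability about $2.5\%$, and measure rewards in standard errors $1/\sqrt B$. A launch earns its empirical effect less $0.45$. A failed test pays about $0.03$ if its final $z$-score is $1$, and about $2.6$ if it is $2$. The fine grows like $1/(c-X_B)$ near the threshold, so it has finite mean but infinite variance.

\section{Conclusion}

One number, the tie probability, decides whether a boundary test permits exact payment for the value it launches. Optimal tests avoid ties when traffic is rationed by price, and cannot avoid them when a deadline is added. A platform that prices traffic can therefore delegate testing with no holdout and no loss of value.

These results assume Gaussian data with known variance, risk neutrality, commitment to a registered design, and unbounded fines. The impossibility statements concern the exact condition \eqref{eq:aligned}, and do not exclude approximate alignment or rewards that rely on beliefs. We leave open which tests admit aligned rewards of finite variance, and whether \Cref{thm:multi} holds without smoothing or an exploration floor.

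\appendix
\section{Supplementary Material}

Throughout, the path $X$ is notionally continued after the experiment stops.

\subsection{Proof of \Cref{thm:char}}\label{app:char}

We use two lemmas together with \Cref{thm:identity}, whose proof does not rely on this subsection.

\begin{lemma}\label{lem:jump}
Let $(\tau,L)$ be any design with $\tau\le B<\infty$, and put $\pi(x)=\P^x(L=1)$. Suppose that, for some $a,c\in\R$ and all $\mu>0$, a reward is $\P_\mu$-integrable with $\E_\mu R=\E_\mu[\mu L]+a\phi_B(c-\mu B)$. Then
\[
\pi(x)\phi_B(x)+a\phi_B(c)\ind\{x<c\}
\]
agrees almost everywhere with a continuous function.
\end{lemma}

\begin{proof}
The function $g(x)=\int_x^\infty\E^y[R]\,\phi_B(y)\,dy$ is finite and continuous. Multiply the hypothesis by $e^{\mu^2B/2}/\mu$, and use the identities $\phi_B(y-\mu B)=\phi_B(y)e^{\mu y-\mu^2B/2}$ and $e^{\mu y}/\mu=\int_{-\infty}^ye^{\mu x}dx$. By Fubini's theorem,
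\[
\int g(x)e^{\mu x}dx=\int\big[\pi(x)\phi_B(x)+a\phi_B(c)\ind\{x<c\}\big]e^{\mu x}dx .
\]
Both sides converge absolutely for all $\mu>0$. The claim follows from uniqueness of Laplace transforms.
\end{proof}

\begin{lemma}\label{lem:local}
If $\P^c(X\text{ survives on }[s,B))>0$ for some $s\in(0,B)$, then $\theta>0$.
\end{lemma}

\begin{proof}
Given $X_s=x\in(\ell(s),u(s))$, the path on $[0,s]$ is a Brownian bridge independent of the later path. The region between the boundaries is open and its time sections are nonempty intervals. A partition of unity therefore gives a continuous path inside it from $(0,0)$ to $(s,x)$. The bridge stays uniformly close to this path with positive probability.
\end{proof}

\begin{proof}[Proof of \Cref{thm:char}]
If $\theta=0$, then $R^{\mathrm{near}}$ satisfies \eqref{eq:aligned} by \Cref{thm:identity}. Conversely, suppose that $B<\infty$ and some reward satisfies \eqref{eq:aligned}. Apply \Cref{lem:jump} to it with $a=0$, and to $R^{\mathrm{near}}$ with $a=\theta$. Subtracting shows that $\theta\ind\{x<c\}$ agrees almost everywhere with a continuous function, so $\theta=0$.

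Part (a) is immediate. In (b), every path survives between the last interim look and $B$, so \Cref{lem:local} gives $\theta>0$. In (c), the law of the iterated logarithm gives $\limsup_{t\uparrow B}(X_t-c)/\sqrt{B-t}=\infty$ almost surely under $\P^c$, so $\theta=0$.
\end{proof}

\subsection{Proof of \Cref{thm:identity}}\label{app:identity}

\begin{proof}
Fix $\mu$ and let $f(x)=\phi_b(x-\mu b)$ be the density of $X_b$, with $f(\pm\infty)=0$. We express the selection bias as the rate at which a small shift of the data changes the decision. We then split that rate into near misses and ties.

\emph{Step 1: the selection bias.}
The increments $\Delta_t=X_t-X_b$, $t\ge b$, are independent of $X_b$. Let $L(x)$ be the decision on the path $x+\Delta$, with $L(x)=0$ if that path never stops. Raising a path can only advance its crossing of $u$, delay its crossing of $\ell$, and raise its endpoint. Hence $L(x)$ is nondecreasing. Put $\xi=\inf\{x:L(x)=1\}\in[-\infty,\infty]$, which depends only on $\Delta$. Since $(x/b-\mu)f(x)=-f'(x)$,
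\begin{equation}\label{eq:beta}
\beta:=\E_\mu[\hat\mu L]-\E_\mu[\mu L]
=\E_\mu\int_\xi^\infty\Big(\frac xb-\mu\Big)f(x)\,dx
=\E_\mu f(\xi)\le\frac1{\sqrt{2\pi b}} .
\end{equation}
If $B=b$, then $\xi=c$, $F=0$ and $\theta=1$, and the proof is complete. Assume from now on that $B>b$.

\emph{Step 2: pivotal shifts.}
Fix $s\in(b,B)$ and $0<\eps<\min_{[b,s]}(u-\ell)$. This minimum is positive by semicontinuity. Call $X$ \emph{pivotal} if $X+\eps$ launches and $X$ does not. This event has probability
\[
\E_\mu\int_{\xi-\eps}^\xi f(x)\,dx=\eps\beta+o(\eps).
\]
By the choice of $\eps$, the two paths cannot stop with different decisions at the same time $t\le s$. A pivotal path therefore falls into exactly one of three cases:
\begin{enumerate}
\item[(A)] $X+\eps$ stops first, at a time at most $s$;
\item[(B)] $X$ stops first, at a time at most $s$;
\item[(C)] both paths survive on $[b,s]$.
\end{enumerate}

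Case (A) is exactly the event $\{L=0,M_s\le\eps\}$. It clearly implies this event. Conversely, suppose $L=0$ and $X_t\ge u(t)-\eps$ for some $t\le s\wedge\tau$. Then $X_t>\ell(t)$, so $t<\tau$. Thus $X+\eps$ reaches $u$ by time $t$ without meeting $\ell$, which is case (A).

Symmetrically, case (B) says that the path $X+\eps$ belongs to $\{L=1,M_s\le\eps\}$. These descriptions also show that
\begin{equation}\label{eq:window}
\{M_s\le\eps\}\subseteq\{|X_b-\xi|\le\eps\}.
\end{equation}
Since $f$ is Lipschitz, \eqref{eq:window} implies that case (B) has probability $\P_\mu(L=1,M_s\le\eps)+O(\eps^2)$.

For case (C), define the \emph{critical path} $\Gamma=\xi+\Delta$ when $\xi$ is finite. If $X$ is pivotal, then $X\le\Gamma\le X+\eps$ from time $b$ on. If $\Gamma$ survives on $[b,s]$, it keeps a positive distance from both boundaries there, so both paths survive for small $\eps$. If $\Gamma$ does not survive, then one of the two paths does not. By bounded convergence, $\eps^{-1}\P_\mu(\mathrm C)$ tends to
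\[
r_s=\E_\mu\big[f(\xi);\ \Gamma\text{ survives on }[b,s]\big].
\]
Adding the three cases gives
\begin{equation}\label{eq:mass}
\lim_{\eps\downarrow0}\eps^{-1}\P_\mu(M_s\le\eps)=\beta-r_s .
\end{equation}

\emph{Step 3: the remainder is the tie term.}
Let $B=\infty$. Given the increments after $s$, the decision on a path that survives through $s$ is a nondecreasing function of $X_s$ alone. Case (C) thus confines $X_s$ to an interval of length $\eps$ that is independent of $X_s$. Hence $r_s\le1/\sqrt{2\pi s}\to0$.

Let $B<\infty$. Then $r_s$ decreases to $\E_\mu[f(\xi);\Gamma\text{ survives on }[b,B)]$. Suppose $\Gamma$ survives on $[b,B)$ and $\Gamma_B>c$. By \eqref{eq:consistent} and semicontinuity, $\inf_{[b,B)}(\Gamma-\ell)>0$. A slightly lower path then also survives and launches, contradicting the definition of $\xi$. The case $\Gamma_B<c$ is excluded in the same way, so $\Gamma_B=c$.

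Conversely, suppose the path $c+\Delta-\Delta_B$ survives on $[b,B)$. Every upward shift of it avoids $\ell$ and ends above $c$, so it launches. Likewise no downward shift launches. This path is therefore $\Gamma$. By Bayes' formula,
\[
\lim_{s\uparrow B}r_s
=\E_\mu\big[f(c-\Delta_B);\ c+\Delta-\Delta_B\text{ survives on }[b,B)\big]
=\theta\,\phi_B(c-\mu B).
\]

\emph{Step 4: near misses have a density given the outcome.}
We show that $F_{s,\eps}=\eps^{-1}\P(M_s\le\eps\mid Z)$ converges in $L^1(\P_\mu)$. Fix $s'\in(s,B)$. For large $n$, let $\delta=(s-b)/n\le s'-s$ and $t_k=b+k\delta$. Let $K$ be the largest $k\in\{0,\dots,n\}$ with $t_{k+1}<\tau$, and put $M^{(n)}=M_{t_K}$. If there is no such $k$, put $K=-1$ and $M^{(n)}=\infty$. In both cases $M^{(n)}\ge M_s$.

First we bound the effect of this truncation. If $M_s\le\eps<M^{(n)}$, then $K<n$. The path then comes within $\eps$ of one boundary and crosses the other at most $2\delta$ later, all by time $s'$. The function $(t,t')\mapsto u(t)-\ell(t')$ is lower semicontinuous and positive on the diagonal. So there is $\gamma>0$ such that, for large $n$, it is at least $2\gamma$ whenever $t,t'\in[b,s']$ and $|t-t'|\le2\delta$. For $\eps\le\gamma$, the process $\Delta$ must therefore move by at least $\gamma$ within a window of length $2\delta$ in $[b,s']$. Call this event $E_n$. It is independent of $X_b$, and $\P_\mu(E_n)\to0$ by continuity. By \eqref{eq:window},
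\begin{equation}\label{eq:trunc}
\sup_{0<\eps\le\gamma}\eps^{-1}\P_\mu\big(M_s\le\eps<M^{(n)}\big)
\le\frac{2\,\P_\mu(E_n)}{\sqrt{2\pi b}}\longrightarrow0 .
\end{equation}

Now fix $n$. Let $p_k(x)$ be the probability that the Brownian bridge from $(0,0)$ to $(t_{k+1},x)$ survives on $[0,t_{k+1}]$. Let $p_k^0(x,\eps)$ be the probability that it also stays strictly below $u-\eps$ on $[b,t_k]$. Define $p_k^1(x,\eps)$ likewise, with the bridge strictly above $\ell+\eps$. On $\{\tau>t_{k+1}\}$, both $K$ and $Z$ depend only on the path from $t_{k+1}$ onward. The Markov property gives, on $\{K=k\}$ with $k\ge0$,
\begin{equation}\label{eq:cond}
\frac1\eps\,\P\big(M^{(n)}\le\eps\mid K,X_{t_{K+1}},Z\big)
=\frac{p_k(X_{t_{k+1}})-p_k^L(X_{t_{k+1}},\eps)}{\eps\,p_k(X_{t_{k+1}})} .
\end{equation}

To dominate this ratio, let $\psi$ be the piecewise linear function equal to $1$ on $[b,t_k]$ and to $0$ at times $0$ and $t_{k+1}$. By the Cameron--Martin formula, adding $\pm\eps\psi$ to the bridge changes its law by at most $\eps\|\psi'\|_2$ in total variation. Apply this to the event of staying below $u$, or above $\ell$, on $[b,t_k]$. We obtain
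\[
0\le p_k(x)-p_k^j(x,\eps)\le C_n\eps,\qquad C_n=\sqrt{1/b+1/\delta}.
\]
Thus \eqref{eq:cond} is at most $C_n\sum_{k=0}^n\ind\{\tau>t_{k+1}\}/p_k(X_{t_{k+1}})$. Each summand has expectation at most one, because $p_k(X_{t_{k+1}})=\P(\tau>t_{k+1}\mid X_{t_{k+1}})$.

The ratio also converges pointwise. The constraints defining $p_k^j(x,\eps)$ are jointly convex in the path and $\eps$. Gaussian measures are log-concave \cite{borell}, meaning that $\P(\lambda A+(1-\lambda)A')\ge\P(A)^\lambda\P(A')^{1-\lambda}$ for open sets $A,A'$ and $\lambda\in(0,1)$. Hence $\eps\mapsto p_k^j(x,\eps)$ is log-concave. Together with the last bound, this gives a finite right derivative at zero whenever $p_k(x)>0$.

By dominated convergence, the left side of \eqref{eq:cond}, which vanishes when $K=-1$, converges in $L^1(\P_\mu)$. So does its conditional expectation given $Z$. By \eqref{eq:trunc}, $F_{s,\eps}$ is then Cauchy in $L^1(\P_\mu)$. Its limit $F_s$ is the same for every $\mu$, since the laws of $Z$ are equivalent.

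\emph{Step 5: conclusion.}
As $M_s$ is nonincreasing in $s$, the variables $F_s\ge0$ increase to a limit $F$. By \eqref{eq:mass}, Step 3 and monotone convergence, $\E_\mu F=\beta-\theta\phi_B(c-\mu B)$. Combining this with \eqref{eq:beta} proves \eqref{eq:identity} and the bound on $\E_\mu F$.
\end{proof}

\subsection{Proofs of \Cref{thm:optimal} and \Cref{cor:first}}\label{app:optimal}

We first record a posterior bound, in the generality needed later. After observing totals $x_i$ from $n_i>0$ units, the posterior is proportional to $e^{-q(\nu)}G(d\nu)$, where $q(\nu)=\frac12\sum_in_i(\nu_i-x_i/n_i)^2$. Choose $r$ with $G(|\nu|\le r)\ge\frac12$. Then
\begin{equation}\label{eq:post}
\E\big[e^{q(\mu)}\mid\text{data}\big]=\Big(\int e^{-q}\,dG\Big)^{-1}\le2\exp\Big(\max_{|\nu|\le r}q(\nu)\Big).
\end{equation}

\begin{proof}[Proof of \Cref{thm:optimal}]
Let $\E_{t,x}$ denote expectation under the prior given $X_t=x$, and put $m(t,x)=\E_{t,x}\mu$. For $t>0$ the posterior has all moments and $m$ is smooth. The derivative $\partial_xm$ is the posterior variance, which is positive, and $m(t,\cdot)$ takes both signs. For a deadline $B\le\infty$, the value of continuing from $(t,x)$, $t\ge b$, is
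\[
V(t,x)=\sup_{t\le\tau\le B}\E_{t,x}\big[m(\tau,X_\tau)^+-\kappa(\tau-t)\big].
\]

\emph{Step 1: an optimal rule.}
A fixed rule of bounded duration, applied to the future increments, has a payoff that is continuous in $(t,x)$. Rules of duration bounded strictly below $B-t$ approach the supremum, so $V$ is lower semicontinuous for $t<B$. Let $\tau^*$ be the first entry into the closed set $\{V=m^+\}$. For finite $B$, this rule is optimal because the gain is continuous with integrable supremum and the value is lower semicontinuous \cite[Corollary~2.9]{peskir}. For any $B$, an optimal design can stop only in $\{V=m^+\}$, since it could otherwise be improved by continuing.

For $B=\infty$, the rules for finite deadlines increase with the deadline and are at most $\tau^*$. Their values increase to $V$, and their expected durations are at most $\E_{t,x}|\mu|/\kappa$. Since $m(t,X_t)$ is a uniformly integrable martingale, their limit is optimal. It therefore equals $\tau^*$, and
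\begin{equation}\label{eq:duration}
\kappa\,\E_{t,x}[\tau^*-t]\le\E_{t,x}|\mu| .
\end{equation}

\emph{Step 2: the boundaries never meet before the deadline.}
Under the prior, $dX_t=m(t,X_t)\,dt+d\widetilde W_t$ for a Brownian motion $\widetilde W$. The drift is locally Lipschitz, so solutions driven by the same $\widetilde W$ keep their initial order. As $m^+$ is nondecreasing in $x$, so is $V$. By optional stopping, $V-m$ is the value of the same problem with $m^-$ in place of $m^+$, so it is nonincreasing in $x$. Both $V$ and $V-m$ are nonnegative. Hence, for $b\le t<B$,
\[
\{V=m\}=\{x\ge u(t)\},\qquad\{V=0\}=\{x\le\ell(t)\}
\]
for some functions $u$ and $\ell$. These sets are closed, which gives the required semicontinuity. They lie in $\{m\ge0\}$ and $\{m\le0\}$ respectively, so $u>-\infty$ and $\ell<\infty$.

Suppose $m(t,x)=0$ and $t<B$. Sampling $h$ more units and launching if the increment is positive earns
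\[
\E_{t,x}\big[\mu\,\Phi(\mu\sqrt h)\big]-\kappa h
=\E_{t,x}\big[|\mu|\big(\Phi(|\mu|\sqrt h)-\tfrac12\big)\big]-\kappa h .
\]
The first term has order $\sqrt h$, so $V(t,x)>0$. Thus $m\ne0$ on both sets, and $\ell<u$.

\emph{Step 3: proof of (i).}
It remains to show that $\tau^*$ is finite under every effect $\mu_0$, including effects outside the support of $G$. Suppose $\P_{\mu_0}(\tau^*=\infty)>0$. By L\'evy's zero-one law and the strong law, there are states $(n,x_n)$ with $x_n/n\to\mu_0$ from which the $\P_{\mu_0}$-probability of ever stopping is $\epsilon_n\to0$.

Jensen's inequality and \eqref{eq:post} give
\[
\E_{n,x_n}(\mu-x_n/n)^2\le(r+|x_n|/n)^2+\frac{2\log2}n .
\]
So $\E_{n,x_n}\mu^2\le J^2$ for a constant $J$, and each of these posteriors gives mass at least $\frac34$ to $[-2J,2J]$. Fix $T>2J/\kappa$. By Cauchy--Schwarz, the probability under effect $\nu$ of stopping within $T$ further units is at most $e^{(\nu-\mu_0)^2T/2}\sqrt{\epsilon_n}$. This tends to zero uniformly on $[-2J,2J]$. For large $n$ we obtain $\E_{n,x_n}[\tau^*-n]\ge T/2>J/\kappa$, contradicting \eqref{eq:duration}. Hence $\tau^*$ defines a boundary test, and \Cref{thm:identity} applies.

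\emph{Step 4: with a deadline, $\tau^*$ ties.}
Let $B<\infty$, and let $c$ be the root of $m(B,\cdot)$. If $B=b$, every optimal design has $L=\ind\{X_B>c\}$ almost surely, and \Cref{lem:jump} proves (ii). So let $B>b$. The root of $m(t,\cdot)$ is $c+O(B-t)$ and lies between the boundaries, so \eqref{eq:consistent} holds. Consider the region
\[
\Lambda=\Big\{(B-\delta,x):\ 0<\delta\le\delta_0,\ |x-c|\le\tfrac12\sqrt{\delta\log(1/\delta)}\Big\}.
\]
From a point of $\Lambda$, continuing to the deadline raises the expected launch value by
\[
\min\big\{\E_{t,x}\,m(B,X_B)^+,\ \E_{t,x}\,m(B,X_B)^-\big\}.
\]
The posteriors on $\Lambda$ are tight. For small $\delta$, each of the events $\pm(X_B-c)\ge\sqrt\delta$ thus has probability at least
\[
\tfrac12\,\overline\Phi\Big(\tfrac12\sqrt{\log(1/\delta)}+2\Big)=\delta^{1/8+o(1)} .
\]
On these events $\pm m(B,X_B)$ is at least a constant times $\sqrt\delta$. The gain is at least $\delta^{5/8+o(1)}$, which exceeds the cost $\kappa\delta$. So for small $\delta_0$, stopping in $\Lambda$ is strictly suboptimal. Also $m>0$ above $\Lambda$ and $m<0$ below it.

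Let $\epsilon_s$ be the $\P^c$-probability that the path is outside $\Lambda$ at some time in $[s,B)$. By the law of the iterated logarithm, $\epsilon_s\to0$ as $s\uparrow B$. \Cref{lem:local} now shows that $\tau^*$ has tie probability $\theta>0$.

\emph{Step 5: proof of (ii).}
Let $(\tau,L)$ be any optimal design under the deadline. Almost surely, $\tau\ge\tau^*$, the design does not stop in $\Lambda$, and $L=\ind\{m(\tau,X_\tau)>0\}$. The same holds under $\P^x$ for almost every $x$.

For such an $x>c$ and $s\ge B-\delta_0$, the event $\{\tau>s,L=0\}$ requires the path to pass below $\Lambda$ after $s$. The bridge to $x$ is the bridge to $c$ plus $(x-c)t/B$, so this has probability at most $\epsilon_s$. A symmetric bound holds for $x<c$. With $\pi(x)=\P^x(L=1)$, we get
\begin{align*}
\pi(x)&\ge\P^x(\tau\le s,L=1)+\P^x(\tau>s)-\epsilon_s&&\text{for almost all }x>c,\\
\pi(x)&\le\P^x(\tau\le s,L=1)+\epsilon_s&&\text{for almost all }x<c .
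\end{align*}
On the data up to time $s$, the law $\P^x$ converges to $\P^c$ in total variation as $x\to c$, and $\P^c$ is equivalent to $\P_0$. In particular, $\P^c(\tau>s)\ge\P^c(\tau^*>s)\ge\theta$. Hence $\pi$ has an essential jump of at least $\theta-2\epsilon_s$ at $c$, which is positive for $s$ near $B$. By \Cref{lem:jump} with $a=0$, the design is not alignable.
\end{proof}

\begin{proof}[Proof of \Cref{cor:first}]
Every reward on the menu satisfies \eqref{eq:aligned} and $\E_\mu|R|\le|\mu|+2/\sqrt b$. By Fubini's theorem, the experimenter's expected payoff from any menu item is $\E_G[\mu L-\kappa\tau]$. The menu contains an optimal design. This follows from \Cref{thm:optimal}(i) if $G$ gives weight to both signs, and otherwise a predetermined decision at time $b$ is optimal. Finally, the data on other interventions are independent of a given intervention's effect and path. They act only as randomization in its test, so the planner cannot exceed the sum of the separate optima.
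\end{proof}

\subsection{Proof of \Cref{thm:multi}}\label{app:multi}

The weights come from a deterministic tracking rule.

\begin{lemma}\label{lem:track}
Suppose $|S_t-S_{t'}|\le H|t-t'|^{1/3}$ on $[0,T]$, where $H\ge1$. The equation
\[
\dot y_t=\frac{S_t-y_t}{(1-|S_t-y_t|)^3},\qquad y_0=S_0,
\]
has a unique solution on $[0,T]$ with $|S_t-y_t|<1$, and $|\dot y_t|\le(16H^3)^3$.
\end{lemma}

\begin{proof}
Put $e=S-y$. The equation is locally Lipschitz in $y$ while $|e|<1$, so it suffices to prove $1-|e|\ge1/(16H^3)$. Otherwise, by symmetry, $e$ first reaches $1-d$ for some $0<d<1/(16H^3)$. Let $h$ be the time elapsed since it last equaled $1-2d$. During that interval $\dot y\ge1/(16d^3)$. The increase in $S$ is that of $e$ plus that of $y$, so
\[
Hh^{1/3}\ge d+\frac h{16d^3}\ge d^{2/3}\Big(\frac h{16d^3}\Big)^{1/3}=\Big(\frac h{16d}\Big)^{1/3}.
\]
This forces $d\ge1/(16H^3)$, a contradiction.
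\end{proof}

\begin{proof}[Proof of \Cref{thm:multi}]
Put $n^i_t=\int_0^t\alpha^i_s\,ds$. We use the weak formulation. Under $\P_0$, the $X^i$ are orthogonal continuous martingales with quadratic variations $n^i$. Up to time $t$, the law $\P_\mu$ has density $\exp(\mu\cdot X_t-\frac12\sum_i\mu_i^2n^i_t)$ with respect to $\P_0$. The posterior mean is thus a smooth function $m_t=m(n_t,X_t)$. Below, $C$ and $\gamma$ denote positive constants that may change from line to line and do not depend on $t$ or $\mu$.

\emph{Step 1: existence.}
We use the compactness argument of \cite{elkaroui}. Identify a design with the $\P_0$-law of $(X,n,\tau,L)$, where $\tau\in[b,\infty]$. These laws are tight, and weak limits preserve the martingale conditions and the convex constraint on the shares. Take a convergent maximizing sequence. Along it $\E_G\tau$ is bounded, so $\E_G[|\mu|;\tau>t]\to0$ uniformly as $t\to\infty$. For each $\mu$ and $t$, the density above is continuous in the data and bounded in $L^2(\P_0)$. Hence the truncated objective
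\[
\E_G\big[\mu\cdot L\,\ind\{\tau\le t\}-\kappa(\tau\wedge t)\big]
\]
converges along the sequence whenever $t$ is not an atom of the limiting $\tau$. Letting $t\to\infty$ shows that the limit is optimal.

For the rest of the proof, fix any optimal design.

\emph{Step 2: it stops with a margin.}
We claim that, for some $\gamma_0>0$,
\begin{equation}\label{eq:margin}
(L-a)\cdot m_\tau\ge\gamma_0(1+\tau)^{-2}\qquad\text{for all }a\in\mathcal L\setminus\{L\}.
\end{equation}
Condition on the history at $\tau$. Put $v=a-L$, $\nu=v\cdot\mu$ and $\sigma=\frac12(\eta^{-2}+\tau)^{-1/2}$. Given also $\zeta$, the coordinates of $\mu$ are independent Gaussians with variances at least $4\sigma^2$. So $|\nu|\ge\sigma$ with posterior probability at least $\frac12$.

Consider sampling $h$ more units in equal shares and switching to $a$ if $v\cdot(X_{\tau+h}-X_\tau)>0$. Given $\mu$, the switch has probability $\Phi(\lambda\nu)$, where $\lambda=\sqrt{h/N}/|v|\ge\sqrt h/N$. Since $\Phi(z)-\frac12\ge z/3$ on $[0,1]$, the posterior gain is
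\[
\tfrac12\,v\cdot m_\tau+\E\big[|\nu|\big(\Phi(\lambda|\nu|)-\tfrac12\big)\big]-\kappa h
\ \ge\ \tfrac12\,v\cdot m_\tau+\frac{\sigma^2\sqrt h}{6N}-\kappa h ,
\]
provided $\sigma\sqrt h\le N$. Take $\sqrt h=\gamma\sigma^2$, with $\gamma\le1/(12N\kappa)$ small enough for this proviso, which is possible as $\sigma\le\eta/2$. The gain is then at least $\frac12v\cdot m_\tau+\gamma\sigma^4/(12N)$. Optimality makes it nonpositive, which proves \eqref{eq:margin} almost surely under the prior. All the laws are equivalent up to each finite time, so \eqref{eq:margin} holds on $\{\tau<\infty\}$ under every $\P_\mu$.

\emph{Step 3: it stops quickly under every effect.}
Let $\tilde\mu^i_t=t^{-1}\int_0^tdX^i_s/\alpha^i_s$ and $D_t=\|\tilde\mu_t-\mu\|_1$. Each coordinate of the error is sub-Gaussian with variance proxy $1/(\rho t)$. For $t\ge b$, consider cutting the experiment off at $t$ and launching the set that maximizes $a\cdot\tilde\mu_t$. On $\{\tau>t\}$ this loses at most $D_t$ in launch value. With $Q(t)=\E_G(\tau-t)^+$, optimality gives
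\[
\kappa Q(t)\le\E_G[D_t;\tau>t]\le\P_G(\tau>t)+\E_G[D_t;D_t>1]\le-Q'(t)+Ce^{-\gamma t}
\]
for almost every $t\ge b$. Hence $Q$ decays exponentially, and so does $\P_G(\tau>t+1)\le Q(t)$.

If $|\mu'-\mu|\le t^{-1/2}$, the likelihood ratio of $\mu$ to $\mu'$ at time $t$ has second moment at most $e$ under $\P_{\mu'}$. By Cauchy--Schwarz, $\P_\mu(\tau>t)^2\le e\,\P_{\mu'}(\tau>t)$. For $t\ge1$, the density of $G$ on this ball is at least $\gamma e^{-C|\mu|^2}$. Integrating over $\mu'$ and absorbing the volume of the ball into the exponential yields
\begin{equation}\label{eq:tail}
\P_\mu(\tau>t)\le C\exp\big(C|\mu|^2-\gamma t\big).
\end{equation}
In particular, $\tau$ is finite almost surely under every $\mu$.

\emph{Step 4: the weights.}
Fix $i$. If $a_i$ is constant on $\mathcal L$, take $w^i_t=(a_i/b)\ind\{t\le b\}$. Otherwise, define the Lipschitz function
\[
g_i(z)=\max_{a\in\mathcal L:\,a_i=1}a\cdot z-\max_{a\in\mathcal L:\,a_i=0}a\cdot z .
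\]
Let $\chi$ equal $0$ up to time $b/2$, equal $1$ from time $b$, and be linear in between. Put
\[
S_t=-2\big(1-\chi(t)\big)+\frac{2\chi(t)(1+t)^2}{\gamma_0}\,g_i(m_t).
\]
Then $S_0=-2$. By \eqref{eq:margin}, $S_\tau\ge2$ if $L_i=1$ and $S_\tau\le-2$ if $L_i=0$. The process $S$ is adapted and locally H\"older of order $1/3$. Let $y$ be its tracker from \Cref{lem:track}, and set
\[
w^i_t=\tfrac12\,\dot y_t\,\ind\{|y_t|<1\}.
\]
This is predictable, because the tracking equation uses only the past of $S$. It is almost everywhere the derivative of $(y_t+1)/2$ clipped to $[0,1]$. We have $y_0=-2$, while $y_\tau>1$ if $L_i=1$ and $y_\tau<-1$ if $L_i=0$. Therefore $\int_0^\tau w^i_t\,dt=L_i$.

\emph{Step 5: moments.}
For $t\ge b/2$ we have $\rho b/2\le n^j_t\le t$. By \eqref{eq:post}, every posterior moment of $\mu$ is then bounded by a polynomial in $t$ and $|x|$. The partial derivatives of $m(n,x)$ are posterior covariances of coordinates of $\mu$ with $\mu_j$ or $-\mu_j^2/2$, so they obey such bounds too. Thus $S_t$ is a function of $(t,n_t,X_t)$ whose Lipschitz constant on the convex set $\{\rho t\le n^j\le t\le k,\ |x|\le z\}$ is polynomial in $k$ and $z$.

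Let $H_k\ge1$ be the least common bound for the $1/3$-H\"older constants on $[0,k]$ of the processes $S$ for the various $i$. The process $X$ has drift at most $|\mu|$ and volatilities at most one. By the Burkholder--Davis--Gundy and Kolmogorov inequalities, each moment of its H\"older norm on $[0,k]$ is bounded by a polynomial in $k$ and $|\mu|$. The same then holds for $H_k$. \Cref{lem:track} and Cauchy--Schwarz give, for $p\ge1$,
\[
\E_\mu\Big(\int_0^\tau|w_t|^2dt\Big)^p
\le C\sum_{k\ge1}k^p\,\big(\E_\mu H_k^{36p}\big)^{1/2}\,\P_\mu(\tau>k-1)^{1/2}.
\]
By \eqref{eq:tail}, the last factor decays geometrically once $k$ exceeds a constant times $1+|\mu|^2$. The sum is therefore bounded by a polynomial in $|\mu|$, and the weights are admissible. Since $\alpha^i_t\ge\rho$, the stochastic integral against $W$ in \eqref{eq:roll} has mean zero and moments of all orders.
\end{proof}

\end{document}
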